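# Can Momentum Reverse the Implicit Regularization of Adam on Separable Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

On linearly separable data, full-batch Adam with a positive stability constant is known to approach the $L^2$ max-margin direction, provided the learning rate is small enough for the chosen momentum. We ask which directions Adam can select when the learning rate is fixed first and the momentum is chosen afterwards. The answer is essentially any direction.

Let $\beta_2=\beta_1^k$ with $k>4$. Given a separable dataset and a target direction, we rescale the data and add one coordinate and three points. The new dataset is separable and has almost the same max-margin direction. Yet at every sufficiently small learning rate there is a $\beta_1$ for which Adam, started at the origin, escapes to infinity as close to the target direction as we wish, while the logistic loss grows linearly. In particular, Adam can run opposite to the max-margin solution and permanently misclassify all but two training points.

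Lowering $\beta_1$ alone restores the max-margin limit: we prove convergence on the whole region $\beta_2\ge\beta_1^4$ under a learning rate bound independent of $\beta_1$ and $\beta_2$. Technically, we construct an oscillation that repeatedly freezes one coordinate while the others drift.

## 1 Introduction

A linearly separable dataset admits many classifiers with zero training error, and the optimizer decides which one is returned. For exponential-tailed losses, gradient descent returns the $L^2$ max-margin classifier [2], and so does stochastic gradient descent [3]. Wang et al. [1] showed that momentum leaves this choice unchanged. Their results include full-batch Adam [4] with stability constant $\varepsilon>0$, when $\beta_2>\beta_1^4$ and the learning rate is small.

However, the meaning of "small" differs between their theorems. For the heavy-ball method, one learning rate bound serves all momentum parameters. For Adam, the bound is $O(1-\beta_1)$. It therefore does not cover the most direct test of momentum, which is to fix a learning rate that works at $\beta_1=0$ and then raise $\beta_1$. This suggests the following question.

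> *At a fixed small learning rate, which directions can momentum make Adam select on separable data?*

One might expect momentum to affect only the speed. The logistic loss is convex and has no critical point. Every negative gradient has positive inner product with every separator, and so does every average of negative gradients. Even a persistent oscillation would be compatible with steady progress toward the max-margin solution. We show that this expectation is wrong.

**Theorem 1 (informal).** *Consider full-batch Adam on separable data with the logistic loss.*

- *Let $\beta_2=\beta_1^k$ with $k>4$. At arbitrarily small learning rates, momentum can steer Adam toward any prescribed direction, up to one auxiliary coordinate and an arbitrarily small error. This includes the opposite of the max-margin direction. The loss then tends to $+\infty$.*
- *On every dataset, every sufficiently small learning rate gives the max-margin direction simultaneously for all $\beta_2\ge\beta_1^4$.*

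| Reference | Momentum parameters | Learning rate | Outcome |
|---|---|---|---|
| [1] | $\beta_2>\beta_1^4$ | constant, $O(1-\beta_1)$ | $L^2$ max margin |
| [5], $\varepsilon=0$ | $\beta_2\ge\beta_1$ | decaying | $L^\infty$ max margin |
| [6] | $\beta_2\ge\beta_1$ | decaying | first $L^\infty$, then $L^2$ |
| Theorem 2(a) | $\beta_2\ge\beta_1^4$ | constant, independent of $\beta_1,\beta_2$ | $L^2$ max margin |
| Theorem 2(b) | arbitrary | constant, $O(1-\beta_1)$ | $L^2$ max margin |
| Theorem 3 | $\beta_2=\beta_1^k$, $k>4$ | constant, arbitrarily small | prescribed direction |

*Table 1: Full-batch Adam on separable data.*

The contributions are as follows.

- We give a three-point construction that overrides the implicit regularization of any suitably rescaled dataset. It uses no gradient noise, includes bias correction, and starts at the origin. A variant prevents separation on an open set of datasets.
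- We prove matching positive results. They also show that momentum can change the direction only by preventing the loss from vanishing.

**Organization of this paper.** Section 2 reviews related work and Section 3 fixes the setting. Section 4 treats the case in which the max-margin direction is preserved. Section 5 gives the steering construction, and Section 6 its robust variant. Section 7 discusses the scope of the results. Full proofs are in the appendix.

## 2 Further related works

**Implicit regularization of Adam.** The closest work is [1]. With $\varepsilon=0$, Zhang, Zou and Cao [5] prove that Adam maximizes the $L^\infty$ margin. Fan and Szepesvári [6] quantify the passage between the two geometries for small $\varepsilon>0$. Both assume $\beta_1\le\beta_2$. The selected margin can also depend on the learning rate schedule [7] and on per-sample updates [8]. These works determine which separator Adam prefers once it fits the data. In Theorem 3, Adam moves ever farther from the set of separators.

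**Stability of Adam.** The number four also appears in continuous time. Barakat and Bianchi [9] construct a Lyapunov function for the Adam differential equation when the limiting ratio $(1-\beta_2)/(1-\beta_1)$ is at most four; see also [10]. Ma, Wu and E [11] observe numerically that neural network training becomes unstable when this ratio is large.

The divergence examples of [12, 13] rely on a loss that changes from step to step. The deterministic cycles of [10, 14] are small oscillations around a minimizer. Our example has a fixed smooth convex loss, and this loss grows without bound.

## 3 Preliminaries

**Problem setting.** Labels are absorbed into the features. For a dataset $S=\{x_1,\dots,x_N\}$, the training loss is
$$L(w)=\frac1N\sum_{i=1}^N\ell(\langle w,x_i\rangle).$$

**Optimizer.** We use the form of Adam studied in [1]. Let $\beta_1,\beta_2\in[0,1)$, $\eta,\varepsilon>0$, $m_0=\nu_0=0$ and $g_t=\nabla L(w_t)$. With coordinatewise operations,
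$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad \nu_t=\beta_2\nu_{t-1}+(1-\beta_2)g_t^2,$$
$$\hat m_t=\frac{m_t}{1-\beta_1^t},\qquad \hat\nu_t=\frac{\nu_t}{1-\beta_2^t},\qquad \sigma_t=\sqrt{\hat\nu_t+\varepsilon},\qquad w_{t+1}=w_t-\eta\frac{\hat m_t}{\sigma_t}.$$

**Assumption 1 (separability).** Some $w$ satisfies $\langle w,x_i\rangle>0$ for all $i$.

**Assumption 2 (exponential tail).** We have $\ell'<0$ and $\limsup_{x\to-\infty}\ell'(x)<0$. As $x\to\infty$, $\ell(x)\to0$ and $-e^x\ell'(x)\to1$.

**Assumption 3 (smoothness).** The derivative $\ell'$ is Lipschitz.

The logistic loss $\ell(x)=\log(1+e^{-x})$ satisfies Assumptions 2 and 3. Let $H$ be a Lipschitz constant of $\nabla L$, and put
$$G=\sup\{\|\nabla L(w)\|_\infty: L(w)\le L(w_1)\}\le\sqrt{2HL(w_1)}.$$
For the logistic loss we also have $G\le\max_i\|x_i\|_\infty$.

**Definition 1.** The max-margin solution $\hat w$ minimizes $\|w\|$ subject to $\langle w,x_i\rangle\ge1$ for all $i$. The margin is $\gamma=1/\|\hat w\|$, and the max-margin direction is $\bar w=\gamma\hat w$.

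## 4 When momentum preserves the implicit regularization

**Theorem 2.** *Let Assumptions 1–3 hold, together with one of the following conditions.*

*(a) For some $k\in[2,4]$,*
$$\beta_2\ge\beta_1^k\quad\text{and}\quad \eta<\frac{\kappa\sqrt\varepsilon}{2H},\qquad\text{where }\ \kappa=1-\frac k4\cdot\frac{G^2}{G^2+\varepsilon}>0.$$

*(b) The parameters $\beta_1,\beta_2\in[0,1)$ are arbitrary and $\eta<\dfrac{2\sqrt\varepsilon}{H}\cdot\dfrac{1-\beta_1}{1+\beta_1}$.*

*Then $L(w_t)\to0$ and $w_t/\|w_t\|\to\bar w$.*

**Remark 1 (on the hyperparameters).** The learning rate allowed in [1] is at most a constant times $1-\beta_1\beta_2^{-1/4}$. Part (a) removes this factor and includes the boundary $\beta_2=\beta_1^4$. Part (b) removes all restrictions on the pair $(\beta_1,\beta_2)$. In its own range, [1] also treats locally smooth losses and the residual $w_t-\hat w\log t$, which we do not.

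We follow the two-stage division of [1]. The details are in Appendix A.

**Stage I: Loss dynamics.** Put $n_t=\sum_{j<t}\beta_1^j$, where the sum starts at $j=0$, and put $K_t=\langle\hat m_t,\hat m_t/\sigma_t\rangle$ with $K_0=0$. We use the following modification of the potentials in [1, 9]:
$$\xi_t=L(w_{t+1})+\frac\eta2\Big(n_t-\frac\kappa2\Big)K_t.$$

**Lemma 1.** *Under (a), $\xi_t\le\xi_{t-1}-\eta\big(\frac\kappa4-\frac{H\eta}{2\sqrt\varepsilon}\big)K_t$. Under either (a) or (b), $g_t\to0$.*

**Stage II: Parameter dynamics.** This stage needs no condition on the hyperparameters.

**Lemma 2.** *Let Assumptions 1–3 hold. If $g_t\to0$, then $L(w_t)\to0$ and $w_t/\|w_t\|\to\bar w$.*

The proof removes the momentum by the change of variables used in [1]. It then compares the growth of the norm with the progress along $\bar w$, as in classical perceptron analyses [15]. Lemmas 1 and 2 give Theorem 2.

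## 5 Steer Adam by momentum

Let $S_0=\{z_1,\dots,z_n\}\subset\mathbb R^d$ be any separable dataset, with max-margin direction $p$. Let $v\ne p$ be any unit vector. For $A,c>0$, let $S\subset\mathbb R\times\mathbb R^d$ consist of the $N=n+3$ points
$$x_1=A(1,cv),\quad x_2=4(1,cv),\quad x_3=-(1,cv)+c^2(0,p-v),\quad x_{3+i}=c^3(0,z_i).\tag{1}$$

**Theorem 3.** *Let $\ell$ be the logistic loss. Fix $S_0$, $v$, $k>4$ and $\varepsilon,\delta>0$. There are constants $A,c,a,\eta_0,r_0>0$ with the following properties.*

1. *The dataset $S$ is separable, and its max-margin direction satisfies $\|\bar w-(0,p)\|\le\delta$.*
2. *For every $\eta\le\eta_0$ and $\|w_1\|\le r_0$, Adam with $\beta_1=1-a\eta$ and $\beta_2=\beta_1^k$ satisfies*
$$\|w_t\|=\Theta(t),\qquad L(w_t)=\Theta(t),\qquad \limsup_{t\to\infty}\Big\|\frac{w_t}{\|w_t\|}-(0,v)\Big\|\le\delta.$$
3. *If $\beta_1$ is replaced by any number in $[0,\beta_2^{1/4}]$ and nothing else is changed, then $L(w_t)\to0$ and $w_t/\|w_t\|\to\bar w$.*

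**Remark 2 (reversal).** Take $v=-p$ and $\delta<\min_i\langle p,z_i\rangle/\|z_i\|$. From some time on, Adam misclassifies every point coming from $S_0$. The proof shows that it also misclassifies $x_3$. Changing $\beta_1$ alone thus moves the eventual training error from $0$ to at least $1-2/N$.

**Remark 3 (on sharpness).** Theorem 2(a) has no analogue valid on all datasets for any exponent $k>4$. Moreover, along $\beta_2=\beta_1^k$ with $\beta_1\to1$, Adam on $S$ succeeds for $\eta<\sqrt\varepsilon(1-\beta_1)/H$ and fails at $\eta=(1-\beta_1)/a$. So the dependence on $\beta_1$ in Theorem 2(b) has the optimal order.

We now outline the proof, which is given in Appendices B and C. Write $w=(w^0,w^\perp)$ and set
$$y=w^0+c\langle v,w^\perp\rangle,\qquad s=c^2\langle v-p,w^\perp\rangle,\qquad \lambda=e^{-s}.$$
The first three margins are $Ay$, $4y$ and $-y-s$. Define
$$F(y)=\frac{A}{1+e^{Ay}},\qquad f_\lambda(y)=\frac4{1+e^{4y}}-\frac1{1+\lambda e^{-y}},\qquad P_\lambda=F+f_\lambda.$$
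Since $|\ell'|\le1$, we have, uniformly in $w$,
$$-N\partial_0L=P_\lambda(y),\qquad -N\nabla_\perp L=cP_\lambda(y)\,v+O(c^2).\tag{2}$$
The force $f_\lambda$ comes from a valley whose bottom lies at a positive value of $y$. The force $F$ comes from a steep wall at $y=0$, partway up one side of this valley.

**Stage I: The cycle.** Put
$$h=1-\beta_1=a\eta,\qquad \varepsilon_0=N^2\varepsilon,\qquad \mu_t=-N\hat m_t^0,\qquad M_t=aN\sigma_t^0,\qquad q_t=\beta_1^t.$$
Then $w^0_{t+1}-w^0_t=h\mu_t/M_t$, so $M$ acts as a mass. For small $h$ and $c$, the iterates approximate the following flow in the time $\theta=th$, with $\lambda$ constant:
$$y'=\frac\mu M,\qquad \mu'=\frac{P_\lambda(y)-\mu}{1-q},\qquad (M^2)'=\frac{k\big(a^2(P_\lambda(y)^2+\varepsilon_0)-M^2\big)}{1-q^k},\qquad q'=-q.\tag{3}$$
Define the *frozen set*
$$\mathcal F=\{(y,\mu,M):\ A^{-2/3}\le y\le A^{-1/5},\ \ 0\le\mu\le\log A,\ \ A^{1/5}\le M\le A\}.$$

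**Lemma 3.** *Given $k>4$ and $\varepsilon_0>0$, there is $a\in(0,1]$ such that the following holds for all large $A$. Every solution of (3) that starts in $\mathcal F$, with $q\in[0,\frac12]$ and $\lambda\in[0,2]$, lies in the interior of $\mathcal F$ at some time $T>1$, and*
$$y\ge\frac2A\ \text{ on }[0,T],\qquad \int_0^T\mu\,d\theta>\frac T3.$$

The cycle has three phases.

- *Thaw.* The mass is huge, so $y$ waits near the wall for a long time, with $\mu\approx f_\lambda(0)\ge1$.
- *Swing.* As the mass decays, $y$ crosses the valley. Because $k>4$, it gains energy and returns to the wall with nonzero speed.
- *Collision.* The wall changes $\mu$ by a bounded amount but makes $M$ huge again.

**Stage II: The drift.** The other coordinates have gradients far below $\sqrt\varepsilon$, so they are never frozen. By (2), $-N\hat m_t^\perp=c\mu_tv+O(c^2)$ and $\hat\nu_t^\perp=O(c^2)$. Therefore
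$$w^\perp_{t+1}-w^\perp_t=\frac{hc}{a\sqrt{\varepsilon_0}}\big(\mu_tv+O(c)\big).\tag{4}$$
Over a cycle, $y$ returns to the wall, but $\mu$ has positive mean. Each cycle thus moves $w^\perp$ along $v$. This increases $s$ and makes the margin of $x_3$ more negative.

## 6 What if the dataset is perturbed?

The points $x_1$ and $x_2$ in (1) are parallel. The failure to separate the data does not depend on this coincidence.

**Theorem 4.** *Let $\ell$ be the logistic loss, $k>4$ and $\varepsilon>0$. There are $a,\eta_0>0$ and a nonempty open set of separable four-point datasets in $\mathbb R^2$ with the following property. For every $\eta\le\eta_0$, Adam with $w_1=0$, $\beta_1=1-a\eta$ and $\beta_2=\beta_1^k$ has bounded iterates and misclassifies $x_3$ at every step $t\ge1/(1-\beta_1)$.*

The proof, in Appendix C.3, uses the fourth point to stop the drift. The motion then stays in a bounded region, where a small change of the data is a small change of the gradient.

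## 7 Discussions

**Commonly used hyperparameters.** The pairs $(\beta_1,\beta_2)=(0.9,0.999)$ and $(0.9,0.95)$ satisfy $\beta_2\ge\beta_1^4$. The pair $(0.99,0.95)$ does not. Theorems 3 and 4 concern $\beta_1$ close to one, and their constants come partly from compactness. They make no claim about a particular numerical pair.

**Scope of the construction.** The datasets are worst cases, with a tiny margin and widely different feature scales. Theorem 3 locates the direction up to $\delta$ and does not assert that it converges. For $d=1$ it does converge, because $y_t$ is bounded while $\langle v,w_t^\perp\rangle\to\infty$. We treat only full-batch Adam, with $\varepsilon$ under the square root as in [1].

## 8 Conclusion

Whenever Adam with $\varepsilon>0$ and a constant learning rate drives the loss to zero, it finds the $L^2$ max-margin direction. On the region $\beta_2\ge\beta_1^4$, one small learning rate guarantees this for all momentum parameters. On every curve $\beta_2=\beta_1^k$ beyond that region, momentum can instead send Adam uphill in a prescribed direction. The same constant $\varepsilon$ that produces the $L^2$ geometry then turns an oscillation into a drift.

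---

## Appendix A. Convergence to the max-margin direction

Write $\Delta_t=w_{t+1}-w_t$. We will use the identities
$$n_t=1+\beta_1n_{t-1},\qquad n_t\hat m_t=\beta_1n_{t-1}\hat m_{t-1}+g_t.\tag{5}$$

### A.1 Loss dynamics

*Proof of Lemma 1.* **Case (a).** We argue by induction on $t$, assuming $L(w_j)\le L(w_1)$ for $j\le t$. Fix a coordinate. For $t\ge2$ put $r_t=\beta_1^2n_{t-1}/n_t$. We first show that
$$r_t\frac{\sigma_{t-1}}{\sigma_t}\le1-\frac{\kappa}{2n_{t-1}}.\tag{6}$$

This is trivial if $\beta_1=0$, so let $\beta_1>0$. We have $\hat\nu_t\ge\rho_t\hat\nu_{t-1}$, where $\rho_t=1-(1+\beta_2+\dots+\beta_2^{t-1})^{-1}$ increases with $\beta_2$. The function $u\mapsto(1-u^k)/(1-u)$ increases on $[0,1)$, so
$$\rho_t\ge\beta_1^k\frac{1-\beta_1^{k(t-1)}}{1-\beta_1^{kt}}\ge\beta_1^k\frac{n_{t-1}}{n_t}\ge r_t^{k/2}.$$
Let $\tau=G^2/(G^2+\varepsilon)$. Since $\hat\nu_{t-1}\le G^2$, the weighted AM–GM inequality gives
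$$\sigma_t^2/\sigma_{t-1}^2\ge1-\tau+\tau\rho_t\ge\rho_t^\tau.$$
Hence $r_t\sigma_{t-1}/\sigma_t\le r_t^\kappa\le1-\kappa(1-r_t)$. By (5), $1-r_t\ge1/n_t\ge1/(2n_{t-1})$. This proves (6).

Next, (5) gives $2g_tn_t\hat m_t\ge n_t^2\hat m_t^2-\beta_1^2n_{t-1}^2\hat m_{t-1}^2$. Divide by $n_t\sigma_t$, apply (6) and sum over the coordinates:
$$2\langle g_t,\hat m_t/\sigma_t\rangle\ge n_tK_t-(n_{t-1}-\kappa/2)K_{t-1}.$$
This also holds for $t=1$. Smoothness gives
$$L(w_{t+1})\le L(w_t)-\eta\langle g_t,\hat m_t/\sigma_t\rangle+\frac{H\eta^2}{2\sqrt\varepsilon}K_t.$$
The last two displays give the claimed inequality for $\xi_t$. In particular $L(w_{t+1})\le\xi_t\le\xi_0=L(w_1)$, which closes the induction.

It follows that $\sum_tK_t<\infty$. Since $\sigma_t$ is bounded, $\hat m_t\to0$. Then (5) gives $g_t\to0$.

**Case (b).** We use the standard estimate of the tracking error of a moving average (cf. [16]). We have $g_1=\hat m_1$, and by (5),
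$$\|g_t-\hat m_t\|\le\beta_1\big(\|g_{t-1}-\hat m_{t-1}\|+H\|\Delta_{t-1}\|\big).$$
Thus $\|g_t-\hat m_t\|\le H\sum_{j<t}\beta_1^{t-j}\|\Delta_j\|$, and
$$\sum_{t\le T}\|g_t-\hat m_t\|\,\|\Delta_t\|\le\frac{H\beta_1}{1-\beta_1}\sum_{t\le T}\|\Delta_t\|^2.$$
Also $\langle\hat m_t,\Delta_t\rangle\le-\sqrt\varepsilon\|\Delta_t\|^2/\eta$. By smoothness,
$$L(w_{T+1})\le L(w_1)-\Big(\frac{\sqrt\varepsilon}\eta-\frac{H(1+\beta_1)}{2(1-\beta_1)}\Big)\sum_{t\le T}\|\Delta_t\|^2.$$
So the loss never exceeds $L(w_1)$, $\sigma_t$ is bounded, and $\Delta_t\to0$. As before, $\hat m_t\to0$ and $g_t\to0$. ∎

### A.2 Parameter dynamics

*Proof of Lemma 2.* Put $\eta'=\eta/\sqrt\varepsilon$ and
$$\omega_{i,t}=-\frac{\eta'}N\ell'(\langle w_t,x_i\rangle),\qquad \Omega_t=\sum_i\omega_{i,t},\qquad Z_t=\sum_{j\le t}\Omega_j.$$
Then $-\eta'g_t=\sum_i\omega_{i,t}x_i$, so $\gamma\Omega_t\le\eta'\|g_t\|\le\Omega_t\max_i\|x_i\|$. Hence $\Omega_t\to0$. By Assumption 2, all margins tend to $+\infty$. Thus $L(w_t)\to0$ and $\|w_t\|\to\infty$.

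Let $u_t=w_t-\frac{\eta'\beta_1}{1-\beta_1}m_{t-1}$. Then $u_t-w_t\to0$ and
$$u_{t+1}=u_t+\sum_i\omega_{i,t}x_i+d_t,\qquad d_t=\Delta_t+\eta'm_t.$$
Since $\hat\nu_t\to0$ and $\beta_1^t\to0$, we have $\|d_t\|=o(\|m_t\|)$. Also $\sum_{j\le t}\|m_j\|\le\sum_{j\le t}\|g_j\|=O(Z_t)$. Therefore $\|u_t\|\to\infty$ forces $Z_t\to\infty$, and $\sum_{j\le t}\|d_j\|=o(Z_t)$. Consequently
$$\langle u_{t+1},\bar w\rangle\ge(\gamma-o(1))Z_t.\tag{7}$$

To bound the norm, write $\zeta_i=\langle w_t,x_i\rangle$ and $\zeta_*=\min_i\zeta_i\le\gamma\|w_t\|$. For large $t$, Assumption 2 gives $\omega_{i,t}\le2e^{-(\zeta_i-\zeta_*)}\Omega_t$. Since $2xe^{-x}\le1$, we get $\sum_i\omega_{i,t}\zeta_i\le\Omega_t(\zeta_*+N)$. Therefore
$$\Big\langle u_t,\sum_i\omega_{i,t}x_i\Big\rangle\le\Omega_t\big(\gamma\|u_t\|+O(1)\big).$$
The inequality $\|u+x\|\le\|u\|+(2\langle u,x\rangle+\|x\|^2)/(2\|u\|)$ now gives
$$\|u_{t+1}\|\le\|u_t\|+(\gamma+o(1))\Omega_t+\|d_t\|.$$
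Summing yields $\|u_{t+1}\|\le(\gamma+o(1))Z_t$. Together with (7), this shows $u_t/\|u_t\|\to\bar w$. The same limit holds for $w_t$. ∎

## Appendix B. The cycle

### B.1 Preparations

We drop the subscript $\lambda\in[0,2]$. The function $f$ is strictly decreasing, and
$$-1<f<4,\qquad |f'|\le5,\qquad f(+\infty)=-1,\qquad b:=f(0)\in[1,5/3].$$
In particular $P\ge1/2$ for $y\le1/10$. Since $P>-1$, the flow preserves the inequality $\mu\ge-1$. The rates in (3) satisfy $1/(1-q)\in[1,2]$ and $k/(1-q^k)\in[k,2k]$.

Put $y_A=2(\log A)/A$. For $y\ge y_A$ we have $F(y)\le1/A$ and $\ell(Ay)\le A^{-2}$.

Because $k>4$, we can fix $\rho\in(0,1/k)$ such that
$$\tfrac12(b-\rho)^2>b\,(2b/k+\rho)\qquad\text{for all }b\in[1,5/3].\tag{8}$$
For a constant $M_0$ chosen below, let
$$\Lambda_\lambda=\{(y,\mu,M):\ M=M_0,\ \ |\mu-b|\le\rho,\ \ |M_0y-2b/k|\le\rho\}.$$

We choose first $M_0$, then $a$, then $A$. Time restarts at zero in each phase. In this appendix, $o(1)$ refers to $A\to\infty$ and is uniform over initial states, $q$ and $\lambda$.

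### B.2 Thaw

**Lemma 4.** *There is $M_0=M_0(k,\varepsilon_0)$ such that the following holds for $a\le1$ and large $A$. A solution starting in $\mathcal F$ reaches $\Lambda_\lambda$ at a time $T_1\ge k^{-1}\log(A^{1/5}/M_0)$. On $[0,T_1]$, $y$ is nondecreasing, and $\int_0^{T_1}\mu\ge(T_1-1)/2$.*

*Proof.* Take $M_0>30$ with $M_0^2\ge2(4+\varepsilon_0)$. Let $T_1$ be the first time at which $M=M_0$ or $y=1/10$.

Before $T_1$ we have $P\ge1/2$, so $\mu\ge(1-e^{-\theta})/2$. This gives the monotonicity of $y$ and the bound on $\int\mu$. It also gives $y\ge y_A$, hence $F\le1/A$, $P\le2$ and $\mu\le2+e^{-\theta}\log A$. Moreover,
$$\frac{M'}M=-\frac{k}{2(1-q^k)}\Big(1-\frac{a^2(P^2+\varepsilon_0)}{M^2}\Big)\in[-k,-1].\tag{9}$$
Thus $T_1<\infty$ and $\int_0^\theta M^{-1}\le1/M(\theta)$. Also
$$M(\theta)\ge\max\{1,A^{1/5}e^{-k\theta}\}\ge A^{1/(10k)}e^{-\theta/2}.$$
Integrating $y'=\mu/M$ gives
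$$y(\theta)\le A^{-1/5}+\frac2{M(\theta)}+2A^{-1/(10k)}\log A=\frac2{M(\theta)}+o(1).\tag{10}$$
For large $A$, this is at most $3/M_0<1/10$. Hence $M(T_1)=M_0$, and (9) gives the lower bound on $T_1$.

It remains to locate $\mu(T_1)$ and $y(T_1)$. On $[0,T_1]$ we have $|P-b|\le15/M_0+1/A$. On $[T_1/2,T_1]$, both $q$ and $e^{-\theta}\log A$ are $o(1)$. So on that interval
$$\mu=b+O(1/M_0)+o(1),\qquad M'/M=-k/2+O(1/M_0)+o(1),$$
with implied constants depending only on $k$ and $\varepsilon_0$. By (9), $M(T_1/2)\ge M_0e^{T_1/2}$, so (10) gives $y(T_1/2)=o(1)$. Therefore
$$M_0y(T_1)=o(1)+\int_{T_1/2}^{T_1}\mu(\theta)\frac{M(T_1)}{M(\theta)}\,d\theta=\frac{2b}k+O(1/M_0)+o(1).$$
Choose $M_0$ so that the $O(1/M_0)$ terms for $\mu$ and $M_0y$ are smaller than $\rho/2$. ∎

### B.3 Swing

**Lemma 5.** *There are $a\in(0,1]$ and $c_1,q_1,T_*>0$ such that the following holds for large $A$. A solution starting in $\Lambda_\lambda$ with $q\le q_1$ first reaches $y=y_A$ by time $T_*$. At that time, $\mu\le-c_1$ and $c_1\le M\le2M_0$.*

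*Proof.* First set $a=q=F=0$, which gives the comparison system
$$y'=\mu/M,\qquad \mu'=f(y)-\mu,\qquad M'=-kM/2.\tag{11}$$
Let $W(y)=-\int_0^yf$. This function is strictly convex, satisfies $W(y)\ge-by$, and has a minimizer $y_*>0$. The energy $E=W(y)+\mu^2/(2M)$ obeys
$$E'=\Big(\frac k4-1\Big)\frac{\mu^2}M\ge0.$$
On $\Lambda_\lambda$ we have $y>0$, and (8) gives $E(0)>0$.

Suppose that $y>0$ forever. At any zero of $\mu$ we have $W(y)=E>0$, so $y>y_*$ and $\mu'=f(y)<0$. Thus $\mu$ changes sign at most once. Hence $y$ is eventually monotone, with a limit $y_\infty\in[0,\infty]$, and $\mu\to f(y_\infty)$. There are three cases.

- If $y_\infty=\infty$, then $\mu\to-1$, so $y$ eventually decreases.
- If $y_\infty$ is finite and differs from $y_*$, then $|y'|=|\mu|/M\to\infty$.
- If $y_\infty=y_*$, then eventually $W(y)<0$, so $(y')^2\ge2E(0)/M\to\infty$.

Each case is contradictory, so $y$ reaches zero. At the first such time, $\mu^2/(2M)=E>0$, and hence $\mu<0$.

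The crossing is transversal, so its time and state depend continuously on the initial state and on $\lambda$. These range over a compact set. Therefore there are $T_*,c_1>0$ such that the crossing occurs by time $T_*-1$, with $\mu\le-2c_1$ and $2c_1\le M\le M_0$.

Now replace $F$ by $\min\{F,1/A\}$ in (3). This changes nothing while $y\ge y_A$. On compact subsets of $\{M>0\}$, the resulting vector field differs from (11) by $O(a^2+q+1/A)$. Also $y_A\to0$. Continuous dependence and transversality, uniformly over the same compact set, prove the lemma once $a$, $q_1$ and $1/A$ are small. ∎

### B.4 Collision

From now on $a$ is fixed. The letter $C$ denotes positive constants independent of $A$, of $\lambda$ and of the initial state.

**Lemma 6.** *Let $A$ be large. Suppose that initially $y=y_A$, $-1\le\mu\le-c_1$ and $c_1\le M\le2M_0$. Then $y\ge2/A$ on $[0,2]$, and the state at time $2$ is in the interior of $\mathcal F$.*

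*Proof.* We work on $[0,2]$. Since $M'\ge-kM$, we have
$$M(\theta)\ge e^{-2k}M(\theta')\quad\text{for }\theta'\le\theta,\qquad\text{and so}\qquad M\ge1/C.\tag{12}$$
Using $F^2/2-16\le P^2\le2F^2+32$ in (3), we obtain
$$\frac{F^2}M\le C(M'+2kM),\qquad M'\le C\frac{F^2}M+CM.\tag{13}$$
Let $I(\theta)=\int_0^\theta F(y)$ be the impulse from the wall. Variation of constants for $\mu+1$ gives
$$e^{-4}I-1\le\mu\le2I+4.\tag{14}$$

**Step 1: The impulse is bounded.** Put $U=\ell(Ay)$ and $\Psi(y)=\int_y^\infty F^2$. Since $dU/dy=-F$ and $F=A(1-e^{-U})$, concavity gives
$$\Psi=\int_0^UA(1-e^{-u})\,du\in[UF/2,\ UF].$$
Along the solution, $\Psi'=-F^2\mu/M\le F^2/M$, and initially $\Psi\le A^{-3}$. Integrating with (12) and (13) gives $\Psi\le CM$. Hence
$$UF\le CM.\tag{15}$$
By (13)–(15), there is a constant $C_2$ such that
$$(UM)'=-F\mu+UM'\le F\,(C_2-e^{-4}I)+C_2UM.$$
Multiply by $e^{-C_2\theta}$ and integrate, using $I'=F\ge0$:
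$$0\le e^{-C_2\theta}UM\le2M_0A^{-2}+C_2I-\tfrac12e^{-4-2C_2}I^2.$$
It follows that $I\le C$ and $UM\le C$. By (14), $|\mu|\le C$. Since $F^2\le AF$, equation (3) gives $M\le C\sqrt A$.

Combining $UM\le C$ with (15) gives $U^2F\le C$, that is, $U^2(1-e^{-U})\le C/A$. So $U=o(1)$, and $y\ge2/A$ for large $A$.

**Step 2: The mass becomes large.** Let $\theta_A=A^{-2/3}$, and suppose that $M(\theta_A)\le A^{1/4}$. By (12), $M\le CA^{1/4}$ on $[0,\theta_A]$. By (13), $\int_0^{\theta_A}F^2\le CA^{1/2}$. The Cauchy–Schwarz inequality then gives $I(\theta_A)\le CA^{-1/12}$.

Since $\mu'\le2(F+5)$, we get $\mu\le-c_1/2$ on $[0,\theta_A]$. Consequently
$$y(\theta_A)\le y_A-A^{-11/12}/C<0,$$
contradicting Step 1. Therefore $M(\theta_A)>A^{1/4}$, and $M\ge A^{1/4}/C$ on $[\theta_A,2]$.

**Step 3: The solution leaves the wall.** Steps 1 and 2 give $y\le y_A+C\theta_A+CA^{-1/4}$ on $[0,2]$. Hence $P\ge9/10$ there, and
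$$\mu\ge\tfrac9{10}-\tfrac{19}{10}e^{-\theta}\ge\tfrac15\qquad\text{on }[1,2].$$
Since $M\le C\sqrt A$, this gives $y(2)\ge A^{-1/2}/C$. At time $2$ we therefore have
$$A^{-1/2}/C\le y\le CA^{-1/4},\qquad \tfrac15\le\mu\le C,\qquad A^{1/4}/C\le M\le CA^{1/2}.$$
For large $A$, this state is interior to $\mathcal F$. ∎

*Proof of Lemma 3.* Apply Lemmas 4, 5 and 6 in turn. Lemma 5 applies because $q\le e^{-T_1}=o(1)$ after the thaw. The bound $y\ge2/A$ holds in all three phases.

The total time satisfies $2\le T\le T_1+T_*+2$. Since $\mu\ge-1$,
$$\int_0^T\mu\ge\frac{T_1-1}2-T_*-2.$$
This exceeds $T/3$ for large $A$, because $T_1\to\infty$. ∎

## Appendix C. From the flow to Adam

### C.1 The start and the discrete cycle

Bias correction makes (3) singular at the first step, so we treat the start in integral form.

**Lemma 7.** *Let $\lambda=1$ and let $A$ be large. Suppose that $y$ is continuous on $[0,1]$ and $y(\theta)=\int_0^\theta\mu/M$, where*
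$$\mu(\theta)=\frac{\int_0^\theta e^{u}P(y(u))\,du}{\int_0^\theta e^u\,du},\qquad M(\theta)^2=a^2\bigg(\varepsilon_0+\frac{\int_0^\theta e^{ku}P(y(u))^2\,du}{\int_0^\theta e^{ku}\,du}\bigg).$$
*Then the state at time $1$ is in the interior of $\mathcal F$.*

*Proof.* Write $\asymp$ for equality up to factors independent of $A$. Put $J=\int_0^\theta P$ and $Q=\int_0^\theta P^2$.

We work until $y$ first reaches $1/10$. On this interval $P\ge1/2$, so $y$ increases and $P\le A$. Moreover,
$$\mu\asymp J/\theta,\qquad M^2\asymp Q/\theta,\qquad y'\asymp J/\sqrt{\theta Q}.$$
By Cauchy–Schwarz, $y'\le C$. For $\theta\le1/A$ we thus have $Ay\le C$ and $P\ge A/C$.

For $\theta\ge1/A$ it follows that $J\ge1/C$ and $Q\ge A/C$. Since $Q\le AJ$, we obtain $y'\ge1/(C\sqrt{A\theta})$, and so $Ay\ge(\sqrt{A\theta}-1)/C$. Therefore
$$J\le5+\int_{1/A}^\infty Ae^{-(\sqrt{Au}-1)/C}\,du\le C.$$
Hence $J\asymp1$, $Q\asymp A$ and $y'\asymp(A\theta)^{-1/2}$ for $\theta\ge1/A$. In particular $y\le CA^{-1/2}<1/10$, so the estimates hold up to time $1$. At that time $y\asymp A^{-1/2}$, $\mu\asymp1$ and $M\asymp A^{1/2}$. ∎

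Fix $A\ge1$ large enough for Lemmas 3 and 7. From here on, constants may depend on $A$, but not on $h$ or $c$.

Let $\beta_1=1-h$ and $\beta_2=\beta_1^k$. Given real sequences $y_t,s_t,P_t$, put $\lambda_t=e^{-s_t}$ and
$$\mu_t=\frac{\sum_{j\le t}\beta_1^{-j}P_j}{\sum_{j\le t}\beta_1^{-j}},\qquad M_t^2=a^2\bigg(\varepsilon_0+\frac{\sum_{j\le t}\beta_2^{-j}P_j^2}{\sum_{j\le t}\beta_2^{-j}}\bigg).$$
For $P_t=-Ng_t^0$, these are the quantities of Section 5. Call the sequences *$\delta_0$-accurate* if $h,|y_1|,|s_1|\le\delta_0$ and, for all $t$,
$$\Big|y_{t+1}-y_t-\frac{h\mu_t}{M_t}\Big|\le h\delta_0,\qquad |s_{t+1}-s_t|\le h\delta_0,\qquad |P_t-P_{\lambda_t}(y_t)|\le\delta_0.$$
Call a step $t$ *frozen* if $t\ge1/h$ and $(y_t,\mu_t,M_t)\in\mathcal F$.

**Lemma 8.** *There are $\delta_0\in(0,1)$ and $T_{\max}$ such that all $\delta_0$-accurate sequences have the following properties.*

*(i) The step $t_0=\lceil1/h\rceil$ is frozen, and $\lambda_{t_0}\le2$.*

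*(ii) If $t$ is frozen and $\lambda_t\le2$, then there is a frozen step $t'>t$ with $(t'-t)h\le T_{\max}$ such that*
$$y_j\ge\frac1A\quad(t\le j\le t'),\qquad \frac1{t'-t}\sum_{t\le j<t'}\mu_j\ge\frac14.$$

*Proof.* At all steps, $|\mu_t|\le A+5$, $a\sqrt{\varepsilon_0}\le M_t\le C$ and $|y_{t+1}-y_t|\le Ch$.

(i) Suppose that the claim fails along a sequence with $\delta_0\to0$. By the Arzelà–Ascoli theorem, a subsequence of the interpolations $th\mapsto y_t$ converges uniformly on $[0,2]$. On this interval $\lambda_t\to1$ uniformly.

The sums defining $\mu_t$ and $M_t$ are Riemann sums. At each positive time they converge to the expressions in Lemma 7. By dominated convergence, the limit satisfies $y=\int\mu/M$. Its state at time $1$ is therefore interior to $\mathcal F$, a contradiction.

(ii) Let $X_j=(y_j,\mu_j,M_j^2,q_j,\lambda_j)$. Let $\Phi$ be the vector field of (3), extended by $\lambda'=0$. For $j\ge1/h$ we have $q_j\le1/2$. The exact recursions are $q_{j+1}=q_j-hq_j$ and
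$$\mu_{j+1}-\mu_j=\frac{h\,(P_{j+1}-\mu_j)}{1-q_{j+1}},\qquad M_{j+1}^2-M_j^2=\frac{\big(1-(1-h)^k\big)\big(a^2(P_{j+1}^2+\varepsilon_0)-M_j^2\big)}{1-q_{j+1}^k}.$$
While $(j-t)h$ is bounded, $X_j$ stays in a compact set on which $\Phi$ is Lipschitz, and
$$X_{j+1}=X_j+h\big(\Phi(X_j)+O(\delta_0)\big).$$

Fix a state $X$ in the compact set corresponding to $\mathcal F\times[0,\frac12]\times[0,2]$, and let $T(X)$ be the time given by Lemma 3. That lemma gives an interior endpoint and the bounds $2/A$ and $1/3$, which are stronger than we need. By Gronwall's inequality, (ii) therefore holds with $t'=t+\lceil T(X)/h\rceil$ whenever $X_t$ is in some neighborhood of $X$ and $\delta_0$ is small enough. A finite cover by these neighborhoods gives uniform $\delta_0$ and $T_{\max}$. ∎

### C.2 Proof of Theorem 3

**Part 1.** Let $\hat w_0$ be the max-margin solution of $S_0$. Take $w^\perp=c^{-3}\hat w_0$, and choose $w^0$ so that $y=1$. For small $c$,
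$$-s=c^{-1}\|\hat w_0\|(1-\langle p,v\rangle)\ge2.$$
All margins on $S$ are then at least one, so $S$ is separable.

This feasible point shows that $\|c^3\hat w\|\le\|\hat w_0\|+O(c)$. Also, the last $d$ coordinates of $c^3\hat w$ are feasible for the max-margin problem of $S_0$. By uniqueness of $\hat w_0$, we get $c^3\hat w\to(0,\hat w_0)$ as $c\to0$. Hence $\bar w\to(0,p)$.

**Part 2.** By (2) and (4), we have $P_t=P_{\lambda_t}(y_t)$ and
$$y_{t+1}-y_t=h\mu_t/M_t+O(hc^2),\qquad s_{t+1}-s_t=O(hc^3).$$
So the sequences are $\delta_0$-accurate when $c$, $\eta_0$ and $r_0$ are small.

Consider a block $[t,t')$ from Lemma 8(ii), and let $\bar\mu\ge1/4$ be the mean of $\mu_j$ on it. By (4),
$$s_{t'}-s_t=\frac{hc^3(t'-t)}{a\sqrt{\varepsilon_0}}\Big(\bar\mu\,(1-\langle p,v\rangle)+O(c)\Big).$$
This is positive for small $c$. Hence $\lambda_{t'}\le\lambda_t\le2$, and Lemma 8(ii) applies again.

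Starting from Lemma 8(i), we obtain consecutive blocks that cover all $t\ge t_0$. Each starts in $\mathcal F$ and has at most $T_{\max}/h$ steps, so $y_t$ is bounded. Also $\bar\mu_t=t^{-1}\sum_{j<t}\mu_j$ lies in $[1/5,A+5]$ for large $t$. Summing (4) gives
$$w_t^\perp=w_1^\perp+\frac{hc\,t}{a\sqrt{\varepsilon_0}}\big(\bar\mu_tv+O(c)\big),\qquad w_t^0=y_t-c\langle v,w_t^\perp\rangle.$$
Thus $\|w_t\|=\Theta(t)$, and every limit point of $w_t/\|w_t\|$ is within $O(c)$ of $(0,v)$. Choose $c$ so that this error is at most $\delta$.

The same formula shows that $s_t$ is eventually positive and of order $t$. Finally,
$$\frac{y_t+s_t}N\le\frac{\ell(-y_t-s_t)}N\le L(w_t)=O(1+\|w_t\|),$$
so $L(w_t)=\Theta(t)$.

**Part 3.** Apply Theorem 2(a) with exponent four. Since $G\le\max_i\|x_i\|_\infty$, its learning rate bound is at least a positive constant depending only on $S$ and $\varepsilon$. Decrease $\eta_0$ below this constant. ∎

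### C.3 Proof of Theorem 4

Use (1) with $d=1$, $S_0=\{-1\}$ and $v=1$. Replace the fourth point by $x_4=(0,-Dc)$, where $D=4(A+5)$. The dataset is separated by taking $y=1$ and $w^\perp$ sufficiently negative.

Put $z=cw^\perp$ and $\chi(z)=1/(1+e^{-Dz})$, so that $s=2cz$. We first analyze Adam on this dataset when each evaluation of $N\nabla L$ carries an arbitrary error of norm at most $c^2$. With $P_t=-Ng_t^0$, we have
$$|P_t-P_{\lambda_t}(y_t)|\le c^2,\qquad -Ng_t^\perp=c\big(P_t-D\chi(z_t)+O(c)\big).$$
Thus $z_{t+1}-z_t=O(hc^2)$, and the sequences are $\delta_0$-accurate for small $c$ and $h$.

The weights defining $\hat m_t$ have mean lag at most $1/h$. So the corresponding weighted average of $\chi(z_j)$ equals $\chi(z_t)+O(c^2)$. On a block from Lemma 8(ii) we therefore have
$$z_{t'}-z_t=\frac{hc^2(t'-t)}{a\sqrt{\varepsilon_0}}\big(\bar\mu-D\chi(z_t)+O(c)\big),\qquad \tfrac14\le\bar\mu\le A+5.$$
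For small $c$, this has two consequences.

- If $z_t\ge0$, then $D\chi(z_t)\ge2(A+5)$, so $z$ decreases over the block.
- If $z_t\le-1$, then $D\chi(z_t)\le De^{-D}<1/8$, so $z$ increases over the block.

Moreover, $z$ varies by $O(c^2)$ before $t_0$ and within each block. By induction, $z_t\in[-2,1]$ and $\lambda_t\le2$ for all $t$, and the blocks continue forever.

Hence $\|w_t\|\le R$ for some $R$ that depends on $c$ but not on $h$ or on the errors. If $c\le1/(8A)$, then for all $t\ge t_0$,
$$\langle w_t,x_3\rangle=-y_t-2cz_t\le-\frac1{2A}.\tag{16}$$

Now fix $c$. Every dataset close enough to this one is separable, and its $N\nabla L$ differs from the original by at most $c^2$ on the ball of radius $R$. Run Adam with the perturbed gradient on this ball and the original gradient outside it. By the above, the iterates never leave the ball. They are therefore exactly the iterates of Adam on the perturbed dataset.

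By (16), the third point remains misclassified at every step $t\ge t_0$, provided it has moved by less than $1/(2AR)$. ∎
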